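# Learning Sample Importance without a Dual Class: Optimal Sample Complexity in Everywhere Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual methods for everywhere learning assign a multiplier to each training sample. Using these multipliers on new data requires a function of the sample, and existing guarantees pay for the distance between a good function and a chosen parametric class. We remove the class and determine the resulting sample complexity. Consider any training algorithm run on a pool of about $n$ samples, each kept with a probability set by its multiplier. We show that one can learn a multiplier whose trained model scores within $\varepsilon$ of that of the best *measurable* multiplier, using on the order of

$$\frac{n}{\varepsilon^2}\,\min\Big\{\gamma^2,\ \gamma\sqrt n,\ \frac n\rho\Big\}$$

samples, up to logarithms in the middle term. No learner can do with fewer. Here $\rho$ is the smallest allowed keep probability, and $\gamma/n$ bounds the effect of one sample on the score, so that $\gamma=n$ covers every algorithm. The result needs no convexity, no uniform convergence and no regularity of the multiplier. We also show that the sensitivity information in the multipliers can be learned as soon as the empirical dual value converges.

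## 1 Introduction

Everywhere learning requires a model to satisfy a constraint at almost every sample (Boero et al., 2026a). Its dual variables say how much weight each sample should receive in training. Standard methods compute them as a table with one entry per training sample, which says nothing about new samples.

Boero, Nixon and Ribeiro (2026b), henceforth BNR, ask whether the table can be replaced by a learned function. They fit the function in a parametric class $\Lambda_\Phi$. Their primal guarantee pays for the distance $\nu_\Phi$ from this class to an optimal multiplier, and their sensitivity guarantee also pays for the complexity $\zeta_\Lambda$ of the class. The same choice between tables and parametric functions appears in data reweighting (Ren et al., 2018; Shu et al., 2019; Driss et al., 2026). We ask what it costs to learn sample importance when nothing is assumed about its form.

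- **(C1)** We give a procedure that extends any table of per-sample weights to a function on unseen samples, with a bounded loss in the performance of the trained model.

The table may depend arbitrarily on the data, and the training algorithm is treated as a black box. Extending the best table gives a learner.

- **(C2)** We show that this learner competes with all measurable multipliers, for every training algorithm and every distribution.

There is no approximation term, and no complexity measure of the model or of the data space appears. The required number of samples is linear in the size of the training pool for stable algorithms. For arbitrary algorithms it is quadratic when the weights have bounded dynamic range, and it stops growing once that range reaches $\sqrt n$.

- **(C3)** We prove a matching lower bound for all learners, across the whole range of stability and dynamic range.

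These results concern primal performance. Multipliers also measure the sensitivity of the optimal value, and this role does not need a dual class either.

- **(C4)** We show that averaging held-out multipliers gives an approximate subgradient whenever the empirical dual value has converged, and that this condition is necessary up to a change of the multiplier bound.

The closest earlier results concern subsampling of dense constraint satisfaction problems, where our pool size plays the role of the arity. For fixed arity, extending an assignment from a sample goes back to Goldreich et al. (1998), and our extension adapts the greedy method of Mathieu and Schudy (2008). The optimal $\varepsilon^{-2}$ rate for estimating the optimum at fixed arity is due to Bei and Wu (2026); see also Bender and Krauthgamer (2026). Bernasconi et al. (2026) obtain polynomial dependence on the arity. Blanc and Valiant (2024) show that $O(n^4/\varepsilon^4)$ samples make data-dependent deletion no more powerful than deletion by a fixed rule. These recent theorems compare optimal values, whereas our learner must output the rule without knowing the distribution. Optimal selection rules for specific estimators are studied by Kolossov et al. (2023).

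## 2 Everywhere Learning

Let $\mathcal D_0$ and $\mathcal D$ be distributions on a standard Borel space $\mathcal Z$. Let $\ell_0\in[0,1]$ and $\ell\in[-1,1]$ be losses on a model class $\mathcal H$. The everywhere learning problem is

$$P^\star=\inf_{f\in\mathcal H}\ \mathbb E_{\mathcal D_0}[\ell_0(f,z)]\quad\text{s. to}\quad \ell(f,z)\le 0\quad \mathcal D\text{-a.e.}\tag{P}$$

For a multiplier $\lambda:\mathcal Z\to[0,\Gamma]$, the Lagrangian and the dual function are

$$\mathcal L(f,\lambda)=\mathbb E_{\mathcal D_0}[\ell_0(f,z)]+\mathbb E_{\mathcal D}[\lambda(z)\ell(f,z)],\qquad g(\lambda)=\inf_{f\in\mathcal H}\mathcal L(f,\lambda).$$

We write $D^\star_\Gamma$ for the supremum of $g$ over all measurable multipliers bounded by $\Gamma$.

### 2.1 Training with a multiplier

A multiplier reweights the data distribution, and we implement this reweighting by importance sampling. A training run receives a pool of independent samples from $\mathcal D$, whose size is Poisson with mean $n\ge1$. Each sample $z$ is kept with probability $\pi(z)=\lambda(z)/\Gamma$. If $B$ is the kept multiset, then $\frac\Gamma n\sum_{z\in B}\ell(f,z)$ is an unbiased estimate of the constraint term of the Lagrangian.

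When the objective and the constraint share their loss and distribution, the total weight of a sample is $1+\lambda(z)$, and one takes $\pi=(1+\lambda)/(1+\Gamma)$ instead. To cover both cases, fix $\rho\in[0,1/2]$ and call any measurable $\pi:\mathcal Z\to[\rho,1]$ a *rule*. The first case is $\rho=0$. The second is $\rho=1/(1+\Gamma)$ with $\Gamma\ge1$.

Write $\mathrm{Poi}(\mu)$ for the Poisson process with finite intensity measure $\mu$, so that $B\sim\mathrm{Poi}(n\pi\mathcal D)$. An arbitrary training algorithm turns $B$ into a model. Let the measurable function $r(B,y)\in[0,1]$ be the expected score of this model at a test point $y\sim\mathcal Q$. For example, $y$ may be a pair drawn from $\mathcal D_0\times\mathcal D$, and the score may combine the objective loss with the indicator of a constraint violation. The primal performance of a rule, and the best possible performance, are

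$$J(\pi)=\mathbb E_{B\sim \mathrm{Poi}(n\pi\mathcal D),\,y\sim\mathcal Q}\big[r(B,y)\big],\qquad J^\star=\sup_{\pi\text{ measurable}}J(\pi).$$

The learner knows $r$, since it can run the training algorithm. It sees $\mathcal D$ and $\mathcal Q$ only through samples.

## 3 Learning Multipliers without a Dual Class

Our bounds depend on the training algorithm through one number.

**Assumption 1 (Effect of one sample).** For some $\gamma\in[1,n]$ and all $B,z,y$,
$$|r(B+z,y)-r(B,y)|\le\gamma/n.$$

Every algorithm satisfies Assumption 1 with $\gamma=n$. Smaller values express uniform stability (Bousquet and Elisseeff, 2002). For instance, suppose that the objective is $c$-strongly convex on a closed convex subset of a Hilbert space, that $\ell$ is convex and $G$-Lipschitz, and that the score is $G'$-Lipschitz. Then adding one sample changes the score of the minimizer of the sampled Lagrangian by at most $\Gamma GG'/(cn)$, so $\gamma$ does not grow with $n$.

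For $N\ge2$, let $L=\ln(2N^4)$. With the convention $n/0=\infty$, define

$$\kappa=\min\Big\{\gamma^2,\ \gamma\sqrt n,\ \frac n\rho\Big\},\qquad \bar\kappa=\min\Big\{\gamma^2,\ \gamma\sqrt n\,L+nL^3,\ \frac n\rho\Big\}.$$

Then $\kappa\le\bar\kappa\le2L^3\kappa$. The two are equal whenever the first or third term attains the minimum in $\kappa$.

Fix a measurable utility $U$ on finite multisets, with values in $[0,1]$ and $|U(B+z)-U(B)|\le\gamma/n$. It will be the average score on a validation set. For a finite measure $\mu$ and $B\sim\mathrm{Poi}(n\mu)$, define

$$V(\mu)=\mathbb E[U(B)],\qquad \varphi_\mu(z)=\mathbb E[U(B+z)-U(B)].$$

We call $\varphi_\mu(z)$ the *importance* of $z$. It is the expected marginal contribution used in data valuation (Ghorbani et al., 2020). When $\mu$ is a weighted sample, it can be evaluated at any $z$ without knowing $\mathcal D$.

**Algorithm 1 (Extension of a table).** The input consists of samples $x_1,\dots,x_N$, a table $a\in[\rho,1]^N$, and fresh samples $z_1,\dots,z_N$.

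1. Set $\mu_0=\frac1N\sum_i a_i\delta_{x_i}$.
2. For $t=1,\dots,N$, let $\pi_t(z)=1$ if $\varphi_{\mu_{t-1}}(z)>0$ and $\pi_t(z)=\rho$ otherwise. Set
$$\mu_t=\mu_{t-1}+\tfrac1N\big(\pi_t(z_t)\delta_{z_t}-\mu_0\big).$$
3. Return $\hat\pi=\frac1N\sum_t\pi_t$.

The algorithm gradually replaces the weighted training set by fresh samples. The weight it assigns to an unseen sample is determined by the fraction of rounds in which adding that sample would have helped.

### 3.1 Primal recovery

Empirical performance does not converge uniformly over measurable rules, since a rule can behave differently on and off the sample. We control the importance functions instead.

For a multiset $A$, let $\psi_A(z)=\mathbb E[U(B+z)-U(B)]$, where $B$ keeps each point of $A$ independently with probability $1/2$. Write $\langle f,\mu\rangle=\int f\,d\mu$, and let $\|\mu\|$ be the total mass of $|\mu|$.

**Lemma 1 (Importance functions).** For finite measures $\mu$ and $\nu$,

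$$V(\nu)-V(\mu)=n\int_0^1\langle\varphi_{(1-u)\mu+u\nu},\nu-\mu\rangle\,du\ \ge\ n\langle\varphi_\mu,\nu-\mu\rangle-n\gamma\|\nu-\mu\|^2.\tag{1}$$

If $A\sim\mathrm{Poi}(2n\mu)$, then

$$\varphi_\mu=\mathbb E[\psi_A],\qquad \mathbb E\langle\psi_A^2,\mu\rangle\le\frac1{2n}.\tag{2}$$

*Proof.* See Appendix A.1.

However the weights were chosen, $A$ is a subset of an unweighted pool of $O(n)$ points. Each importance function is therefore an average of functions with small second moments, each selected from $2^{O(n)}$ candidates. This is enough to compare the table with its extension.

**Theorem 1 (From a table to a function).** Let the $x_i$ and $z_i$ be independent samples from $\mathcal D$, and let the table $a$ be any measurable function of $x_1,\dots,x_N$. For an absolute constant $C$, Algorithm 1 satisfies

$$\mathbb E\,V(\hat\pi\mathcal D)\ \ge\ \mathbb E\,V(\mu_0)-C\sqrt{\frac{n\bar\kappa}{N}}.$$

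*Proof.* See Appendix A.2.

Here $V(\mu_0)$ is the performance of the table on pools drawn from the samples on which it was tuned. The left side is the performance of the learned function on new data.

**Theorem 2 (Learning the best measurable multiplier).** Let Assumption 1 hold. Draw $y_1,\dots,y_N$ from $\mathcal Q$, set $U(B)=\frac1N\sum_i r(B,y_i)$, and run Algorithm 1 on a table that maximizes $V(\mu_0)$. For an absolute constant $C$ and all $\mathcal D,\mathcal Q$,

$$J^\star-\mathbb E\,J(\hat\pi)\ \le\ C\sqrt{\frac{n\bar\kappa}{N}}.$$

*Proof.* See Appendix A.3.

The benchmark $J^\star$ includes every multiplier bounded by $\Gamma$, and hence every member of every class $\Lambda_\Phi$ considered by BNR. It also concerns the model that training actually returns, so no duality gap enters. If some multiplier makes the algorithm score well on objective and feasibility, the learned one scores nearly as well.

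**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. For all $n,N\ge1$, $\gamma\in[1,n]$ and $\rho\in[0,1/2]$, there are a finite space $\mathcal Z$ and a score $r(B,y)=U(B)$ satisfying Assumption 1 such that every learner using $N$ samples has, for some $\mathcal D$,

$$J^\star-\mathbb E\,J(\hat\pi)\ \ge\ c\,\min\Big\{1,\sqrt{\frac{n\kappa}{N}}\Big\}.$$

*Proof.* See Appendix A.4.

For $\varepsilon$ below an absolute constant, the minimax sample complexity is therefore $n\kappa/\varepsilon^2$, up to logarithms in the middle term of $\kappa$. The main cases are as follows.

| Training algorithm | Weights | Samples | Tight up to |
|---|---|---|---|
| Stable, $\gamma\le\sqrt n$ | any $\rho$ | $\gamma^2n/\varepsilon^2$ | constants |
| Arbitrary | $\rho\ge n^{-1/2}$ | $n^2/(\rho\varepsilon^2)$ | constants |
| Arbitrary | $\rho<n^{-1/2}$, including data selection | $n^{5/2}/\varepsilon^2$ | logarithms |

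For weights $1+\lambda$, the second row reads $(1+\Gamma)n^2/\varepsilon^2$. The bound $\Gamma$ is thus the only property of the dual domain that matters. Theorem 3 applies to parametric learners as well, so no choice of $\Lambda_\Phi$ improves on these rates in the worst case. In particular, success with $N$ comparable to $n$, as in the experiments of BNR, must rely on stability or on structure in the problem.

These results have two limits. They concern multipliers that act through sampling, and do not cover algorithms that read real-valued weights directly. They are also statistical, and finding the best table may be computationally hard. Theorem 1 applies to whichever table an optimizer finds.

### 3.2 Sensitivity of a learned multiplier

Let $P(u)$ be the value of (P) with constraint $\ell(f,z)\le u(z)$. By weak duality, every multiplier satisfies

$$P(u)\ \ge\ P^\star-\mathbb E_{\mathcal D}[\lambda(z)u(z)]-\big(P^\star-g(\lambda)\big)\qquad\text{for all }u\in L_1(\mathcal D).\tag{3}$$

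A sensitivity guarantee in the sense of BNR therefore follows from a lower bound on $g(\lambda)$.

**Assumption 2 (Known objective and strict feasibility).** The objective $\mathbb E_{\mathcal D_0}[\ell_0(f,z)]$ is known, $\mathcal H$ is countable, and some $\bar f\in\mathcal H$ has $\ell(\bar f,z)\le-s<0$ for all $z$.

Countability only ensures measurability. An objective known to uniform accuracy $\zeta_0$ adds $2\zeta_0$ to the error in the bound on $g$ in part (i) below.

Let $\hat D_{\Gamma,k}$ be the optimal value of the empirical dual problem on $k$ constraint samples, with one multiplier in $[0,\Gamma]$ per sample. We always select its optimal table of least Euclidean norm. For a block $S$ of $k-1$ samples, let $\lambda(z;S)$ be the multiplier that $z$ receives when appended to $S$. Put $\bar\lambda(z)=\mathbb E_S[\lambda(z;S)]$. As in bagging (Breiman, 1996), let $\tilde\lambda$ be the average of $\lambda(\cdot\,;S)$ over $K$ independent blocks.

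**Theorem 4 (Sensitivity without a dual class).** Let Assumption 2 hold.

(i) For every $\mathcal D$,
$$\mathbb E\|\tilde\lambda-\bar\lambda\|^2_{L_2(\mathcal D)}\le\frac{\Gamma}{sK},\qquad \mathbb E\,g(\tilde\lambda)\ge\mathbb E\,\hat D_{\Gamma,k}-\sqrt{\frac{\Gamma}{sK}}.$$

(ii) Suppose that some learner maps $m$ samples to a multiplier $\lambda\le\Gamma$ with $\mathbb E\,g(\lambda)\ge D_\Gamma^\star-\varepsilon$ for every constraint distribution, where $\varepsilon\le1$. Then for every $\mathcal D$, every $\alpha\in(0,1)$ and every $k\ge\Gamma m$,
$$\mathbb E\,\hat D_{\Gamma,k}\ge D^\star_{\alpha\Gamma}-\varepsilon-3\alpha/s.$$

*Proof.* See Appendix A.5.

By part (i) and (3), whatever value the table certifies on the training set, a learned function certifies on the population. Neither $\nu_\Phi$ nor $\zeta_\Lambda$ appears, at the price of using $K$ blocks. Part (ii) shows that convergence of the empirical value is also necessary, up to the factor $\alpha$ in the multiplier bound.

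## Appendix A: Theoretical Results

Section A.1 collects tools and proves Lemma 1. Sections A.2–A.5 prove Theorems 1–4 in order.

Several ingredients of Section A.2 come from earlier work:

- controlling a nonlinear function through its set of gradients (Eldan, 2018);
- comparing optima by contraction of a support function (Bei and Wu, 2026);
- symmetrization for data-dependent classes (Foster et al., 2019) and with offsets (Liang et al., 2015);
- counting subsamples, as in compression bounds (Littlestone and Warmuth, 1986).

### A.1 Tools and proof of Lemma 1

Throughout, $\eta=\gamma/n$, so that $|\psi_A|\le\eta$. The letter $C$ denotes absolute constants. We use four standard facts.

**(F1) Poisson processes** (Last and Penrose, 2017). Keeping each point $z$ of $\mathrm{Poi}(\mu)$ independently with probability $p(z)$ yields $\mathrm{Poi}(p\mu)$. For $A\sim\mathrm{Poi}(\mu)$ and $f\ge0$, Mecke's formula states that $\mathbb E\sum_{z\in A}f(z,A-z)=\int\mathbb E f(z,A)\,d\mu(z)$.

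**(F2) Maxima.** If $\theta>0$ and $\mathbb E e^{\theta Y_j}\le1$ for $j=1,\dots,m$, then $\mathbb E\max_jY_j\le(\ln m)/\theta$.

**(F3) Contraction** (Meir and Zhang, 2003). For independent uniform signs $\sigma_i$, bounded functions $u_i,c$ on an index set, and a 1-Lipschitz function $h$,
$$\mathbb E\sup_\nu\Big[\sum_i\sigma_ih(u_i(\nu))+c(\nu)\Big]\le\mathbb E\sup_\nu\Big[\sum_i\sigma_iu_i(\nu)+c(\nu)\Big].$$

**(F4) Empirical Bernstein inequality** (Maurer and Pontil, 2009, Theorem 4, rescaled). Consider $K\ge2$ i.i.d. variables in $[-\eta,\eta]$ with mean $\varphi$, empirical mean $m$ and empirical second moment $s^2$. With probability at least $1-2e^{-L}$,
$$\varphi\ge m-2s\sqrt{L/K}-10\eta L/K.$$

*Proof of Lemma 1.* We have
$$V(\mu)=e^{-n\mu(\mathcal Z)}\sum_{k\ge0}\frac{n^k}{k!}\int U\,d\mu^{\otimes k}.$$
Differentiating term by term along the segment from $\mu$ to $\nu$ gives the equality in (1).

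The processes $\mathrm{Poi}(n\mu)$ and $\mathrm{Poi}(n\mu')$ can be coupled to differ with probability at most $n\|\mu-\mu'\|$. Hence $|\varphi_\mu-\varphi_{\mu'}|\le2\gamma\|\mu-\mu'\|$, which gives the inequality in (1).

The identity in (2) follows from thinning. For the bound, fix $A$ and view $U$ as a function on the cube of subsets of $A$. Its variance is at most $1/4$, and its degree-one Fourier coefficient at $z\in A$ is $\psi_{A-z}(z)/2$. Bessel's inequality gives $\sum_{z\in A}\psi_{A-z}(z)^2\le1$. By Mecke's formula, the expectation of this sum is $2n\,\mathbb E\langle\psi_A^2,\mu\rangle$. ∎

### A.2 Proof of Theorem 1

Let $\kappa_0=\min\{\gamma^2,n\}$ and $\kappa_1=\min\{\gamma^2,n/\rho\}$. Note that $\gamma\le\kappa_0\le\bar\kappa$. We may assume $N\ge n\kappa_0$, since otherwise the claim is trivial.

Let $X$ and $Z$ be the empirical measures of the $x_i$ and the $z_i$. For $0\le t<N$, put $\tau=1-t/N$ and $\varphi_t=\varphi_{\mu_t}$. By construction,

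$$\tau\rho X\le\tau\mu_0\le\mu_t\le X+Z.\tag{4}$$

**Step 1: The greedy updates.** Let $h_\rho(u)=\max\{u,\rho u\}$, so that $\pi_{t+1}\varphi_t=h_\rho(\varphi_t)$. Define
$$e_t=\mathbb E\big[\langle\varphi_t,\mu_0\rangle-\langle h_\rho(\varphi_t),\mathcal D\rangle\big].$$
The sample $z_{t+1}$ is independent of the past, and $\|\mu_{t+1}-\mu_t\|\le2/N$. Summing (1) over the rounds gives

$$\mathbb EV(\mu_N)\ge\mathbb EV(\mu_0)-\frac nN\sum_{t=0}^{N-1}e_t-\frac{4n\gamma}N.\tag{5}$$

**Step 2: A bound without logarithms.** We claim that for every 1-Lipschitz $h$,

$$\mathbb E\langle h(\varphi_t),X-\mathcal D\rangle\le15\sqrt{\frac{\kappa_1}{n\tau N}}.\tag{6}$$

Since $a_i\varphi_t(x_i)\le h_\rho(\varphi_t(x_i))$, the right side of (6) also bounds $e_t$.

Let $x'_1,\dots,x'_N$ be an independent sample from $\mathcal D$ with empirical measure $X'$. In (6) we may replace $\mathcal D$ by $X'$. Let $\mathcal M$ be the set of measures $\nu\le X+X'+Z$, which contains $\mu_t$. Write $\mathbb E_\nu$ for expectation over $A\sim\mathrm{Poi}(2n\nu)$, and set
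$$v(\nu)=\mathbb E_\nu\langle\psi_A^2,X+X'\rangle.$$
Both $\mathcal M$ and $v$ are unchanged when any $x_i$ is swapped with $x_i'$. For each $\nu\in\mathcal M$, we can realize $A$ as a subset of one pool $S\sim\mathrm{Poi}(2n(X+X'+Z))$, with $\mathbb E|S|=6n$.

Fix $\theta>0$. Apply random swaps, split the supremum into its $X$ and $X'$ parts, and use (F3) and (2). This gives

$$\begin{aligned}
\mathbb E\sup_{\nu\in\mathcal M}\big[\langle h(\varphi_\nu),X-X'\rangle-\theta v(\nu)\big]
&\le\frac2N\,\mathbb E\sup_{\nu\in\mathcal M}\mathbb E_\nu\sum_i\big(\sigma_i\psi_A(x_i)-\theta\psi_A(x_i)^2\big)\\
&\le\frac2N\,\mathbb E\max_{A\subseteq S}\sum_i\big(\sigma_i\psi_A(x_i)-\theta\psi_A(x_i)^2\big)\\
&\le\frac{6n\ln2}{\theta N}.
\end{aligned}$$

The last line is (F2) with parameter $2\theta$, applied to the signs. The left side of (6) is therefore at most $\theta\,\mathbb Ev(\mu_t)+5n/(\theta N)$.

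It remains to bound $\mathbb Ev(\mu_t)$. We always have $v\le2\eta^2$. For a second bound, write $X'-3X=2(X'-X)-(X+X')$ and apply random swaps again. For $p,q\in[0,\eta^2]$,
$$\mathbb E_\sigma\exp\Big(\frac{2\sigma(p-q)-(p+q)}{2\eta^2}\Big)\le\exp\Big(\frac{(p-q)^2}{2\eta^4}-\frac{p+q}{2\eta^2}\Big)\le1.$$
Using this with $p=\psi_A(x_i')^2$ and $q=\psi_A(x_i)^2$, (F2) gives
$$\mathbb E\sup_{\nu\in\mathcal M}\mathbb E_\nu\langle\psi_A^2,X'-3X\rangle\le\frac{12n\eta^2\ln2}{N}\le\frac9n,$$
because $N\ge n\gamma\ge\gamma^2$.

If $\rho>0$, then (2) and (4) give $\mathbb E_{\mu_t}\langle\psi_A^2,X\rangle\le1/(2n\tau\rho)$. Thus $\mathbb Ev(\mu_t)\le2/(n\tau\rho)+9/n$. Together, the two bounds yield $\mathbb Ev(\mu_t)\le11\kappa_1/(n^2\tau)$. Optimizing $\theta$ proves (6).

**Step 3: A bound for small weights.** Suppose $\gamma\ge\sqrt n$, so that $N\ge n^2$. We claim that

$$e_t\le C\sqrt{\frac{\gamma L/\sqrt n+L^3}{\tau N}}.\tag{7}$$

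Write $\mu_0=\rho X+(1-\rho)\nu_0$, where $0\le\nu_0\le\mu_0\le X$. With $\varphi=\varphi_t$,
$$e_t=\rho\,\mathbb E\langle\varphi,X-\mathcal D\rangle+(1-\rho)\,\mathbb E\big[\langle\varphi,\nu_0\rangle-\langle\varphi_+,\mathcal D\rangle\big].$$
By (6), the first term is at most $15/\sqrt{\tau N}$. For the second term, Lemma 1 controls second moments only where $\nu_0$ has mass. We therefore approximate $\varphi_+$ from below.

*An increasing chain.* Given the data, draw $A_1,A_2,\dots$ independently from $\mathrm{Poi}(2n\mu_t)$. Let
$$K_0=\lceil L\gamma/\sqrt n\rceil,\qquad K_j=2^jK_0,\qquad j_*=\lceil\log_2N\rceil.$$
Let $m_j(z)$ and $s_j(z)^2$ be the averages of $\psi_{A_k}(z)$ and $\psi_{A_k}(z)^2$ over $k\le K_j$. Define $G_0=0$ and, for $1\le j\le j_*$,
$$G_j=\max\Big\{G_{j-1},\ m_j-2s_j\sqrt{L/K_j}-10\eta L/K_j\Big\},\qquad\Delta_j=G_j-G_{j-1}\in[0,\eta].$$
By (F4), for each $z$ the event $G_{j_*}(z)>\varphi_+(z)$ has conditional probability at most $j_*N^{-4}\le N^{-3}$.

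Let $w(z)$ be the conditional mean of $\psi_{A_1}(z)^2$ given the data. By (2) and (4), $\langle w,\nu_0\rangle\le1/(2n\tau)$. For $j\ge1$, the conditional mean of $(\varphi_+-G_j)_+^2$ is at most
$$3\big(w/K_j+4wL/K_j+100\eta^2L^2/K_j^2\big).$$
For $j=0$, we have $\varphi_+^2\le w$ and $\eta^2L^2/K_0^2\ge1/(4n)$. Hence, for all $0\le j\le j_*$,

$$\mathbb E\big\langle(\varphi_+-G_j)_+^2,\nu_0\big\rangle\le\frac{Cd_j}\tau,\qquad d_j:=\frac L{nK_j}+\frac{\eta^2L^2}{K_j^2}.\tag{8}$$

At points where $G_{j_*}\le\varphi_+$, we have $\Delta_j\le\varphi_+-G_{j-1}$. The other points contribute at most $\eta^2N^{-3}$ to the mean of $\Delta_j^2$. This is at most $16d_j$, since $K_j\le4NL\sqrt n$. As $d_{j-1}\le4d_j$, we get

$$\mathbb E\langle\Delta_j^2,\nu_0\rangle\le Cd_j/\tau.\tag{9}$$

*Generalization of one increment.* Generate each $A_k$ in two stages. First, list each of the $2N$ sample indices a $\mathrm{Poisson}(2n/N)$ number of times, independently of the data. Then thin this list using the weights in $\mu_t$. Let $H$ be the total length of the first $K_j$ lists, so that $\mathbb EH=4nK_j$.

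Condition on these lists, on all the $z_i$, and on the listed $x_i$. Then $\Delta_j$ is one of at most $2^H$ fixed nonnegative functions, and the unlisted $x_i$ are still i.i.d. from $\mathcal D$.

For $\theta>0$ and $u\ge0$, let $q(u)=(u-\theta u^2/2)_+$. Then $q\le1/(2\theta)$ and $e^{\theta q(u)}\le1+\theta u$. So each candidate $\Delta$ satisfies
$$\mathbb E\exp\Big(\theta\sum_{i\text{ unlisted}}q(\Delta(x_i))-\theta N\langle\Delta,\mathcal D\rangle\Big)\le1.$$
The listed indices add at most $H/(2\theta)$ to the sum. By (F2),
$$\mathbb E\langle q(\Delta_j),X\rangle\le\mathbb E\langle\Delta_j,\mathcal D\rangle+\frac{5nK_j}{\theta N}.$$
Since $q\ge0$ and $\nu_0\le X$, the left side is at least $\mathbb E\langle\Delta_j-\theta\Delta_j^2/2,\nu_0\rangle$. Using (9) and optimizing $\theta$,

$$\mathbb E\langle\Delta_j,\nu_0-\mathcal D\rangle\le C\sqrt{\frac{nK_jd_j}{\tau N}}\le C\sqrt{\frac{L+2^{-j}\gamma L/\sqrt n}{\tau N}}.\tag{10}$$

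*Summing the chain.* We have
$$\langle\varphi,\nu_0\rangle-\langle\varphi_+,\mathcal D\rangle\le\langle(\varphi_+-G_{j_*})_+,\nu_0\rangle+\sum_{j=1}^{j_*}\langle\Delta_j,\nu_0-\mathcal D\rangle+\langle G_{j_*}-\varphi_+,\mathcal D\rangle.$$
The first term has mean at most $C/\sqrt{\tau N}$, by (8) and $K_{j_*}\ge NL$. The last has mean at most $N^{-3}$. Summing (10) over the $j_*\le CL$ levels proves (7).

**Step 4: From the fresh samples to the population.** Let $\nu=\hat\pi\mathcal D$ and, for $u\in[0,1)$, let $\nu^u=(1-u)\nu+u\mu_N$.

Form a pool $S$ from two parts. The first is an independent copy of $\mathrm{Poi}(2n\mathcal D)$. The second consists of the samples $z_t$ indexed by an independent list $I$, which contains each index a $\mathrm{Poisson}(2n/N)$ number of times. Then $\mathbb E|S|=4n$ and $\mathbb E|I|=2n$. Given the data, $A\sim\mathrm{Poi}(2n\nu^u)$ can be obtained by thinning $S$.

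Condition on the $x_i$, on $I$ and on the points of $S$, and fix a subset $A\subseteq S$. Set
$$\xi_t=\pi_t(z_t)\psi_A(z_t)-\langle\psi_A,\pi_t\mathcal D\rangle,\qquad\text{so that}\qquad\frac1N\sum_t\xi_t=\langle\psi_A,\mu_N-\nu\rangle.$$
The rule $\pi_t$ depends only on the $x_i$ and on $z_1,\dots,z_{t-1}$. Hence the $\xi_t$ with $t\notin I$ are martingale differences. They are bounded by $2\eta$ and have conditional variance at most $\langle\psi_A^2,\pi_t\mathcal D\rangle$. Since $e^y\le1+y+y^2$ for $y\le1$, every $0<\theta\le1/(2\eta)$ satisfies
$$\mathbb E\exp\Big(\theta\sum_{t\notin I}\xi_t-\theta^2N\langle\psi_A^2,\nu\rangle\Big)\le1.$$
The indices in $I$ contribute at most $2\eta|I|\le|I|/\theta$. By (F2),
$$\mathbb E\max_{A\subseteq S}\big[\langle\psi_A,\mu_N-\nu\rangle-\theta\langle\psi_A^2,\nu\rangle\big]\le\frac{5n}{\theta N}.$$

For $A\sim\mathrm{Poi}(2n\nu^u)$, the bounds (2) and $|\psi_A|\le\eta$ give $\mathbb E\langle\psi_A^2,\nu\rangle\le\kappa_0/(n^2(1-u))$. Choose
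$$\theta=\tfrac12\sqrt{n^3(1-u)/(\kappa_0N)}.$$
This is at most $1/(2\eta)$, because $N\ge n\kappa_0$ and $\gamma\le\kappa_0$. We obtain
$$\mathbb E\langle\varphi_{\nu^u},\mu_N-\nu\rangle\le10.5\sqrt{\frac{\kappa_0}{n(1-u)N}}.$$
Integrating over $u$ with (1),

$$\mathbb EV(\mu_N)-\mathbb EV(\hat\pi\mathcal D)\le21\sqrt{n\kappa_0/N}.\tag{11}$$

**Conclusion.** We have $\frac1N\sum_{t<N}(1-t/N)^{-1/2}\le2$ and $n\gamma/N\le\sqrt{n\kappa_0/N}$. Combining (5), (6) and (11) bounds the total loss by $55\sqrt{n\kappa_1/N}$. This suffices if $\gamma<\sqrt n$, since then $\bar\kappa=\kappa_1$. If $\gamma\ge\sqrt n$, using (7) in place of (6) also bounds the loss by $C\sqrt{n(\gamma\sqrt nL+nL^3)/N}$. The smaller of the two bounds is the claim. ∎

### A.3 Proof of Theorem 2

Condition on the validation sample. The utility $U$ is then fixed and satisfies the hypotheses of Theorem 1. A measurable maximizing table exists because $V(\mu_0)$ is continuous in $a$.

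Fix a rule $\pi$ and consider the table $a_i=\pi(x_i)$. To sample $\mathrm{Poi}(n\pi X)$, draw a $\mathrm{Poisson}(n)$ number of uniform indices and thin the corresponding points by $\pi$. Replacing each draw that repeats an earlier index by a fresh point from $\mathcal D$ produces $\mathrm{Poi}(n\pi\mathcal D)$. The expected number of repeats is at most $n^2/(2N)$, and each replacement changes $U$ by at most $2\eta$.

The maximizing table therefore has $\mathbb EV(\mu_0)\ge V(\pi\mathcal D)-n\gamma/N$. We may again assume $N\ge n\kappa_0$, and Theorem 1 gives
$$\mathbb EV(\hat\pi\mathcal D)\ge V(\pi\mathcal D)-C\sqrt{n\bar\kappa/N}.$$

It remains to pass from the validation sample to $\mathcal Q$. Every rule trains on a subset of the pool $S\sim\mathrm{Poi}(n\mathcal D)$. So, simultaneously for all rules $\pi'$,
$$|V(\pi'\mathcal D)-J(\pi')|\le\mathbb E_S\max_{B\subseteq S}\big|U(B)-\mathbb E_{\mathcal Q}\,r(B,y)\big|.$$
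By Hoeffding's lemma and (F2), the mean of the right side is at most $\sqrt{(n+1)\ln2/(2N)}\le\sqrt{n/N}$. Apply this to $\pi$ and to $\hat\pi$, and take the supremum over $\pi$. ∎

### A.4 Proof of Theorem 3

**Construction.** Let $\gamma_0=\min\{\gamma,\sqrt n\}$ and $R=\min\{1/\rho,\gamma/\gamma_0\}$. Then $1\le R\le\sqrt n$ and $\gamma_0^2R=\kappa$. Set
$$M=\lceil50nR\rceil,\qquad\alpha=\frac n{2M},\qquad b=\frac{1.4}\alpha,\qquad\sigma=\frac{1500\,n}{\gamma_0},\qquad\beta=\frac1{20}\min\Big\{\frac1{\gamma_0},\sqrt{\frac MN}\Big\}.$$
These satisfy $\alpha\le0.01$, $\beta\le0.05$, $b+1\le144R$ and $(b+1)/\sigma\le0.1$.

The space is $\mathcal Z=[M]\times\{-1,1\}$. We think of $(j,1)$ and $(j,-1)$ as contradictory constraints on input $j$. For $\omega\in\{-1,1\}^M$, let
$$\mathcal D_\omega(j,e)=\frac{1+\beta e\omega_j}{2M}.$$
Call $(j,\omega_j)$ the heavy point of input $j$, and the other point light. Let $\pi^*$ equal $1$ on heavy points and $\rho$ on light points.

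Let $t_j(B)$ be $0$, $1$ or $-b$ according to whether $B$ contains neither, exactly one or both of the two points of input $j$. Define
$$T=\sum_jt_j,\qquad Y=e^{(T-T_0)/\sigma},\qquad U=\frac Y{1+Y}.$$
The constant $T_0$ is chosen so that $\mathbb EY=1$ under $\pi^*$. By symmetry, it does not depend on $\omega$. One sample changes $U$ by at most $(b+1)/(4\sigma)\le R\gamma_0/n\le\gamma/n$, so Assumption 1 holds.

**The value of $\pi^*$.** The $t_j$ are independent under every rule. Under $\pi^*$,
$$\sum_j\mathbb Et_j^2\le M(2\alpha+b^2\alpha^2\rho)\le101n.$$
Since $|t_j|/\sigma\le0.1$,
$$\mathbb EY^2=\prod_j\Big(1+\frac{\operatorname{Var}e^{t_j/\sigma}}{(\mathbb Ee^{t_j/\sigma})^2}\Big)\le\exp\big(101e^{0.4}n/\sigma^2\big)\le2.$$
By Cauchy–Schwarz, $1=(\mathbb EY)^2\le\mathbb EU\cdot\mathbb E[Y(1+Y)]$. Hence $J(\pi^*)\ge1/3$.

**Correcting one input.** Fix $\omega$, a rule $\pi$ and an input $j$. Call $j$ *wrong* if $\pi(\text{heavy})\le\pi(\text{light})$.

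Let $W$ be either $Y$ or $U$, viewed as a function of $T$. In both cases $W'>0$ and $\ln W'$ is $(1/\sigma)$-Lipschitz. Define
$$G(x)=\mathbb E\,W(T-t_j+x),\qquad g_1=G(1)-G(0),\qquad g_2=G(0)-G(-b).$$
Then $g_2/(bg_1)\in[e^{-0.1},e^{0.1}]$. It follows that $w:=1/(\alpha(2+g_2/g_1))$ lies in $[0.6,0.8]$.

Let $p(x)=(1-e^{-\alpha x})/\alpha$, $u=(1+\beta)\pi(\text{heavy})$ and $v=(1-\beta)\pi(\text{light})$. The two points appear in $B$ independently, with probabilities $\alpha p(u)$ and $\alpha p(v)$. Therefore
$$\mathbb EW=G(0)+\alpha g_1\Big(p(u)+p(v)-\frac{p(u)p(v)}w\Big)=G(0)+\alpha g_1\Big(w+\frac{\Pi}w\Big),$$
where $\Pi=(p(u)-w)(w-p(v))$.

Let $\Pi^*$ be the value of $\Pi$ at $u^*=1+\beta$ and $v^*=\rho(1-\beta)$. Its two factors are at least $0.19$ and $0.1$, so $\Pi^*\ge0.019$. We claim that $\Pi\le\Pi^*$ always, and that $\Pi\le\Pi^*-\beta/6$ if $j$ is wrong. There are three cases.

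- If $\Pi\le0$, both claims hold.
- If both factors are negative, then $u\ge v^*$ and $v\le1-\beta$ give
$$\Pi\le(w-p(v^*))(p(1-\beta)-w)\le\Pi^*-0.1\,\big(p(1+\beta)-p(1-\beta)\big).$$
This is at most $\Pi^*-\beta/6$, because $p'\ge0.98$ on $[0,2]$.
- If both factors are positive, then $\Pi\le\Pi^*$ by monotonicity. If $j$ is also wrong, the factors sum to $p(u)-p(v)\le2\beta$. Then $\Pi\le\beta^2\le\Pi^*-\beta/6$.

Thus replacing $\pi$ by $\pi^*$ on input $j$ never decreases $\mathbb EY$ or $\mathbb EU$. If $j$ is wrong, it increases $\mathbb EW$ by at least $\alpha\beta g_1/5$.

**Correcting all inputs.** Suppose that $J(\pi)\ge1/4$, and correct the inputs one at a time. Every intermediate rule has $\mathbb EU\ge1/4$ and $\mathbb EY\le1$. By Cauchy–Schwarz,
$$\mathbb E[U(1-U)]\ge(\mathbb EU)^2/\mathbb EY\ge1/16.$$
For $W=U$, this gives $g_1\ge e^{-0.1}\,\mathbb E[U(1-U)]/\sigma\ge1/(18\sigma)$ at every step. So a rule with $m$ wrong inputs satisfies

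$$J(\pi^*)-J(\pi)\ge\frac{m\alpha\beta}{90\sigma}=\frac mM\cdot\frac{\gamma_0\beta}{270000}.\tag{12}$$

If $J(\pi)<1/4$, the left side exceeds $1/12$, and (12) holds as well.

**Many inputs are wrong.** Draw $\omega$ uniformly. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between their $N$-sample laws is
$$\frac{N\beta}M\ln\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}M\le\frac3{400}.$$
By Pinsker's inequality, their total variation distance is below $0.1$. Hence any learner gets each input wrong with probability at least $0.45$. Taking expectations in (12) and using $\gamma_0^2M\ge n\kappa$ proves the theorem. ∎

### A.5 Proof of Theorem 4

**(i)** Let $\hat\lambda$ be the selected table on $z_1,\dots,z_k$. The zero table has nonnegative value, and evaluating the Lagrangian at $\bar f$ gives
$$0\le\hat D_{\Gamma,k}\le1-\frac sk\sum_i\hat\lambda_i.$$
The least-norm maximizer is unique, so it is equivariant under permutations of the sample. Exchangeability then gives $\mathbb E\lambda(z;S)\le1/s$, and hence $\mathbb E\lambda(z;S)^2\le\Gamma/s$. Averaging $K$ independent blocks proves the first bound.

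For every $f$, exchangeability also gives
$$\mathcal L(f,\bar\lambda)=\mathbb E\Big[\mathbb E_{\mathcal D_0}\ell_0(f,z)+\frac1k\sum_i\hat\lambda_i\ell(f,z_i)\Big]\ge\mathbb E\hat D_{\Gamma,k}.$$
Thus $g(\bar\lambda)\ge\mathbb E\hat D_{\Gamma,k}$. The second bound follows because $g$ is 1-Lipschitz in $L_1(\mathcal D)$.

**(ii)** Let $X$ be the empirical measure of $k$ samples from $\mathcal D$. Run the learner on $\mathcal D'=\alpha\mathcal D+(1-\alpha)X$. Let $\lambda$ be its output, and let $g'$ be the dual function under $\mathcal D'$.

Since $\mathcal D\le\mathcal D'/\alpha$, any reweighting of $\mathcal D$ bounded by $\alpha\Gamma$ is a reweighting of $\mathcal D'$ bounded by $\Gamma$. Also, $(1-\alpha)\lambda$ restricts to an admissible table on the $k$ samples, and $\ell\le1$. Therefore
$$D^\star_{\alpha\Gamma}-\varepsilon\le\mathbb E\,g'(\lambda)\le\mathbb E\hat D_{\Gamma,k}+\alpha\,\mathbb E\langle\lambda,\mathcal D\rangle.$$

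Evaluating at $\bar f$ gives $-\varepsilon\le\mathbb E\,g'(\lambda)\le1-s\,\mathbb E\langle\lambda,\mathcal D'\rangle$, so $\mathbb E\langle\lambda,\mathcal D'\rangle\le2/s$. The learner sees at most $m$ of the $k$ samples, and the others are independent of its output. Hence $\mathbb E\langle\lambda,X\rangle\ge\mathbb E\langle\lambda,\mathcal D\rangle-\Gamma m/k$. It follows that $\mathbb E\langle\lambda,\mathcal D\rangle\le2/s+1\le3/s$, which completes the proof. ∎
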